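\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lt}{\widetilde{\mathcal L}}
\newcommand{\tnet}{\tau_{\rm net}}
\newcommand{\tbus}{\tau_{\rm bus}}
\newcommand{\tfree}{\tau_{\rm free}}
\newcommand{\tagg}{\tau_{\rm agg}}
\newcommand{\tloc}{\tau_{\rm loc}}

\title{Separating power limits from network topology in the convergence of lossless multi-converter systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

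\begin{abstract}
We bound, from above and below, the convergence time of networks of grid-forming converters with power-limiting droop control. The model has lossless quasi-steady-state lines, fixed voltage magnitudes and constant loads. It allows any connected graph, any positive gains, projection-free and projection-based limiters, and unconstrained synchronous machines. At a feasible operating point, the convergence time lies between $(\tfree+\tbus)/9$ and $4(\tnet+\tbus)$. Here $\tnet$ does not depend on the limits, $\tbus$ does not depend on the network, and $\tfree\le\tnet$ is the droop synchronization time of the units that are not at a limit. The upper bound is therefore the same wherever the limited converters are located. The bounds hold for disturbances of any size under linearized power flow, and below an explicit energy level under sinusoidal power flow. We estimate $\tbus$ from the static droop curves. For systems without machines, we also prove that the single-bus model tracks the nonlinear network for all time, even under total overload, provided that the lines can carry its power flows and an explicit error bound is small enough.
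\end{abstract}

\section{Introduction}

Grid-forming converters are expected to take over much of the frequency control that synchronous machines provide today. Without constraints, the speed of their droop control~\cite{CDA} is well understood: it is set by the smallest positive eigenvalue of the network Laplacian, weighted by the droop gains~\cite{SDB}. Real converters have power limits. Power-limiting droop control enforces them with proportional-integral limiters~\cite{DLK}. The closed loop is then a switched system whose integrators can wind up, and it is no longer clear which features of the grid set its speed.

Iraniparast and Gro\ss{} showed that, under linearized power flow, this closed loop is a primal-dual flow in edge coordinates. They proved asymptotic stability for a projection-based limiter~\cite{IG25}. They then introduced a projection-free limiter and proved semi-global exponential stability~\cite{IG26}, with the aim of explaining how gains and topology affect convergence. Their rate bound, which builds on~\cite{QL,TQL}, involves the product of the algebraic connectivity and the smallest eigenvalue of the Laplacian block of the limited converters. It also deteriorates with the maximum degree and the total line weight. This suggests that limits and topology compound each other. No converse bound was available to test that suggestion.

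General results on primal-dual flows do not settle the matter. The rates in~\cite{QL,TQL} depend on the conditioning of the constraints. Those in~\cite{YLM} need strong concavity or a rank condition. The semi-global result of~\cite{OPJ} needs no rank condition, but it depends on Hoffman constants and restricts the dual gain. All of these concern convex-concave flows in a fixed metric, a structure that is lost under sinusoidal power flow.

A second line of work asks when a grid can be replaced by a single bus, as in system frequency response models~\cite{AM}. This reduction has been justified for linear devices~\cite{PM,MPM}, and related reductions hold for nonlinear agents in a strong-coupling limit~\cite{LS}.

The main contribution of this paper is to show that limits and topology do not compound. For lossless networks with constant feasible loads, the convergence time is at most four times the sum of two terms. The first belongs to the network without limits, and the second to the limits without a network (Theorem~\ref{thm:main}). No separation of time scales is assumed. The result covers both limiters and unconstrained machines. It also covers sinusoidal power flow, as long as the line angles stay below about $70^\circ$, which we guarantee below an explicit energy level. A lower bound of the same form holds, with the network term restricted to the units that are not limited.

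Theorem~\ref{thm:bus} estimates the second term from the static droop curves. Theorem~\ref{thm:track} gives conditions under which, without machines, the single-bus model predicts the whole trajectory with an error that does not grow with time. As one consequence, the projection-based limiter also converges exponentially, although its discontinuity was regarded in~\cite{IG26} as ruling this out. As another, a linearized ring of $n$ converters with a contiguous limited half has convergence time of order $n^2$, whereas the time certified in~\cite{IG26} is at least of order $n^6$.

The proofs use several known ideas: Bregman energy functions~\cite{DM}, the duality gap estimate for averaged iterates~\cite{NO}, and the relative energy method~\cite{Daf}. The key step is an inequality that compares the solution at two different times, in the spirit of Zames--Falb multipliers~\cite{ZF}. It shows that the integrators cannot oscillate unless the line flows oscillate too.

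Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the main results. Sec.~\ref{sec:stab} develops the estimates behind them. Sec.~\ref{sec:sens} draws consequences for tuning, topology and large disturbances, Sec.~\ref{sec:case} works out two network families, and Sec.~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\subsection*{Notation}
We write $[a]_+=\max\{a,0\}$, applied entrywise to vectors, and $\one$ for the vector of ones. For a positive semidefinite matrix $A$, we let $\langle a,b\rangle_A=a\tp Ab$ and $\norm{a}_A^2=a\tp Aa$, and $A^\dagger$ is the pseudoinverse. The Euclidean norm is $|\cdot|$, and $\lambda_2(\cdot)$ is the smallest positive eigenvalue. Relations involving time derivatives hold almost everywhere.

\section{Preliminaries and network model}\label{sec:model}

\subsection{Power network and converter model}
The network is a connected undirected graph on a node set $\mc N$ of size $n\ge2$. It has incidence matrix $B$, line weights $w_e\ge w_{\min}>0$, and Laplacian $L=B\operatorname{diag}(w_e)B\tp$. With phase angles $\theta$, frequency deviations $\omega=\dot\theta$ and a constant load $P_L$, the power injections are
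\begin{equation}\label{eq:pf}
P=P_L+\nabla U(\theta).
\end{equation}
In the \emph{sinusoidal model}, $U(\theta)=\sum_e w_e(1-\cos (B\tp\theta)_e)$. In the \emph{linear model} of~\cite{IG25,IG26}, $U(\theta)=\frac12\norm{\theta}_L^2$.

For the sinusoidal model, fix angles $0<\gamma_0<\gamma\le\arccos\frac13$ and set
\[
c=\cos\gamma,\qquad \Theta=\{\theta:\norm{B\tp\theta}_\infty\le\gamma\},\qquad h_{\max}=\sqrt{c\,w_{\min}}\,(\gamma-\gamma_0).
\]
An injection $P$ is \emph{transferable} if \eqref{eq:pf} has a solution with $\norm{B\tp\theta}_\infty\le\gamma_0$. For the linear model, set $c=1$, $\Theta=\R^n$ and $h_{\max}=\infty$, and call every $P$ with $\one\tp P=\one\tp P_L$ transferable. In both models $\Theta$ is convex and
\begin{equation}\label{eq:hess}
cL\preceq\nabla^2U(\theta)\preceq L\qquad\text{on }\Theta .
\end{equation}
A solution is \emph{cohesive} if $\theta(t)\in\Theta$ for all $t\ge0$.

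The nodes consist of a nonempty set $\mc N_c$ of converters and a possibly empty set $\mc N_g$ of machines. Each node has a droop gain $m_i>0$ and a reference $P_i^\star$, and $M=\operatorname{diag}(m_i)$. A converter has limits $P_{\ell,i}<P_{u,i}$, range $\Delta_i=P_{u,i}-P_{\ell,i}$, and constraint functions $g_{\ell,i}=P_{\ell,i}-P_i$ and $g_{u,i}=P_i-P_{u,i}$. With gains $k_i,\rho_i>0$, its frequency is
\begin{equation}\label{eq:conv}
\omega_i=m_i(P_i^\star-P_i)-k_i(\sigma_{u,i}-\sigma_{\ell,i}).
\end{equation}
Each converter uses one of two limiters, with integrator states $\lambda_{j,i}\ge0$, $j\in\{\ell,u\}$. Omitting the indices, they are
\begin{subequations}\label{eq:lim}
\begin{align}
&\text{projection-free~\cite{IG26}:} &\sigma&=[\lambda+\rho g]_+, &\dot\lambda&=(\sigma-\lambda)/\rho,\label{eq:free}\\
&\text{projection-based~\cite{IG25}:} &\sigma&=\lambda+\rho[g]_+, &\dot\lambda&=\begin{cases}g,&\lambda>0,\\ [g]_+,&\lambda=0.\end{cases}\label{eq:based}
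\end{align}
\end{subequations}
We have rescaled the state in \eqref{eq:based} so that both limiters have integral gain $k_i$ and proportional gain $k_i\rho_i$. Integrator states are measured in the norm $\norm{\lambda}_K^2=\sum_{i\in\mc N_c}k_i(\lambda_{\ell,i}^2+\lambda_{u,i}^2)$.

A machine, real or virtual, has no limits and obeys the swing equation
\begin{equation}\label{eq:mach}
T_i\dot\omega_i=-\omega_i+m_i(P_i^\star-P_i),\qquad T_i>0 .
\end{equation}
We put $T_i=0$ for converters, $T=\operatorname{diag}(T_i)$ and $T_g=\max_iT_i$.

The closed loop is the projection of a globally Lipschitz vector field onto the polyhedron $\{\lambda\ge0\}$. Such a system has a unique Carath\'eodory solution on $[0,\infty)$ from every initial state in the polyhedron~\cite{NZ}.

\subsection{Steady states}
Suppose that all nodes rest at the frequency $-\nu$. The injection $\pi_i(\nu)$ of node $i$ is then $P_i^\star+\nu/m_i$, clipped to $[P_{\ell,i},P_{u,i}]$ if $i$ is a converter. For both limiters, the integrator states are
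\[
\Lambda_{u,i}(\nu)=\tfrac1{k_i}\big[\nu-m_i(P_{u,i}-P_i^\star)\big]_+,\qquad
\Lambda_{\ell,i}(\nu)=\tfrac1{k_i}\big[m_i(P_{\ell,i}-P_i^\star)-\nu\big]_+ .
\]
The total power surplus is $S(\nu)=\one\tp(\pi(\nu)-P_L)$.

\begin{assumption}[\textbf{Feasible references and load}]\label{as:feas}
Every converter satisfies $P_{\ell,i}<P_i^\star<P_{u,i}$. If $\mc N_g=\emptyset$, the reserve $R=\min\{\one\tp(P_u-P_L),\,\one\tp(P_L-P_\ell)\}$ is positive.
\end{assumption}

We set $R=\infty$ if $\mc N_g\neq\emptyset$. Each $\pi_i$ has slope $1/m_i$ on an open interval around $0$ and is constant on either side of it. Hence $S$ has a unique zero $\nu^\circ$ and, with $m_{\max}=\max_im_i$,
\begin{equation}\label{eq:S}
|S(\nu)|\ge\min\{|\nu-\nu^\circ|/m_{\max},\,R\}.
\end{equation}
Let $P^\circ=\pi(\nu^\circ)$ and $\lambda^\circ=\Lambda(\nu^\circ)$. The set $F$ of \emph{free} nodes consists of the machines and the converters with $P_{\ell,i}<P_i^\circ<P_{u,i}$. The other converters are \emph{limited}.

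\begin{assumption}[\textbf{Transferable dispatch}]\label{as:trans}
The injection $P^\circ$ is transferable, with angles $\theta^\circ$.
\end{assumption}

\subsection{The single-bus model}
The \emph{single-bus model} replaces \eqref{eq:pf} by the conditions that all frequencies are equal and that $\one\tp P=\one\tp P_L$. Machines, if present, enter with $T_i=0$. To describe this model, define
\[
\mc H_i(g,\lambda)=\max_{\sigma\ge0}\Big\{\sigma g-\frac{(\sigma-\lambda)^2}{2\rho_i}\Big\}\ \text{ for \eqref{eq:free}},\qquad
\mc H_i(g,\lambda)=\lambda g+\frac{\rho_i}2[g]_+^2\ \text{ for \eqref{eq:based}},
\]
and the augmented Lagrangian
\[
\mc L(P,\lambda)=\tfrac12\norm{P-P^\star}_M^2+\sum_{i\in\mc N_c}\sum_{j\in\{\ell,u\}}k_i\mc H_i(g_{j,i},\lambda_{j,i}).
\]
The frequencies of the single-bus model are $-\nabla_P\mc L$. Its injection $\bar P(\lambda)$ is therefore the minimizer of $\mc L(\cdot,\lambda)$ subject to $\one\tp P=\one\tp P_L$. This map is globally Lipschitz, because $\nabla_P\mc L$ is strongly monotone in $P$ and Lipschitz in $\lambda$. The single-bus model is thus the well-posed system $\dot\lambda=f(\lambda)$ obtained by evaluating \eqref{eq:lim} at $\bar P(\lambda)$. Its duality gap is
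\[
G(\lambda)=C^\circ-\mc L(\bar P(\lambda),\lambda),\qquad C^\circ=\tfrac12\norm{P^\circ-P^\star}_M^2 .
\]
None of these objects depends on the graph.

\section{Convergence time \& summary of main results}\label{sec:main}

\subsection{Separation of limits and topology}
We measure the distance to the steady state by the energy
\[
E=V+\tfrac12\norm{\lambda-\lambda^\circ}_K^2+\sum_{i\in\mc N_g}\frac{T_i}{2m_i}(\omega_i+\nu^\circ)^2,\qquad
V=U(\theta)-U(\theta^\circ)-\nabla U(\theta^\circ)\tp(\theta-\theta^\circ).
\]
In the linear model without machines, $\sqrt{2E}$ is the distance in edge coordinates used in~\cite{IG26}.

\begin{definition}[\textbf{Convergence time}]
For $0<h<h_{\max}$, $\mc T(h)$ is the supremum of $E(0)^{-1}\int_0^\infty E\,dt$ over all solutions with $\theta(0)\in\Theta$ and $0<2E(0)\le h^2$.
\end{definition}

Any estimate $E(t)\le Ce^{-\beta t}E(0)$ for these solutions forces $\beta\le C/\mc T(h)$. Lower bounds on $\mc T(h)$ therefore limit what any analysis can certify.

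\begin{definition}[\textbf{Time constants}]
Let $\mc R=\mc N_g$ if there are machines and $\mc R=\mc N$ otherwise. Let $X=\{x\in\R^n:\sum_{i\in\mc R}x_i/m_i=0\}$, and define
\begin{align*}
\tau_0&=\max_{x\in X\setminus\{0\}}\frac{\norm{x}_{M^{-1}}^2}{\norm{x}_L^2}, &
\tnet&=\Big(\sqrt{\tau_0/c}+\sqrt{T_g}\Big)^2,\\
\tfree&=\max_{\substack{u\neq0,\ \one\tp u=0\\ u_i=0\text{ for }i\notin F}}\frac{u\tp L^\dagger u}{\norm{u}_M^2}, &
\tbus(h)&=\sup_{\substack{\lambda\ge0\\ 0<\norm{\lambda-\lambda^\circ}_K\le h}}\frac{\norm{\lambda-\lambda^\circ}_K^2}{2G(\lambda)},
\end{align*}
with $\tfree=0$ if $|F|=1$.
\end{definition}

The constant $\tnet$ involves neither the limits nor the limiter gains. Without machines it equals $1/(c\lambda_2(ML))$, the synchronization time of unconstrained droop control. With machines, the Cauchy--Schwarz inequality gives $\tau_0\le1/(\eta\lambda_2(ML))$, where $\eta$ is their share of $\sum_i1/m_i$. The constant $\tfree$ is the droop synchronization time of the network reduced to its free nodes. It is at most $1/\lambda_2(ML)\le\tnet$. The constant $\tbus$ involves no network data, and it is within a factor of six of the convergence time of the single-bus model (Remark~\ref{rem:bus}).

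\begin{theorem}[\textbf{Separation of limits and topology}]\label{thm:main}
Let Assumptions~\ref{as:feas} and~\ref{as:trans} hold, in either network model and for any mixture of the two limiters.
\begin{enumerate}
\item[(i)] For every $h>0$, the constant $\overline{\mc T}=4(\tnet+\tbus(h))$ is finite. Every cohesive solution with $2E(0)\le h^2$ satisfies
\[
\int_0^\infty E\,dt\le\overline{\mc T}E(0),\qquad E(t)\le e^{1-t/\overline{\mc T}}E(0)\quad\text{for all }t\ge0.
\]
\item[(ii)] If $0<h<h_{\max}$, every solution with $\theta(0)\in\Theta$ and $2E(0)\le h^2$ is cohesive, and
\begin{equation}\label{eq:main}
\tfrac19\big(\tfree+\tbus(h)\big)\le\mc T(h)\le4\big(\tnet+\tbus(h)\big).
\end{equation}
\end{enumerate}
\end{theorem}

The Appendix contains the proof. Since $\omega$ is a Lipschitz function of the state, all frequencies converge exponentially to $-\nu^\circ$. Converters may enter and leave their limits arbitrarily often, and strict complementarity is not required.

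\subsection{The single-bus time constant}
The next result estimates $\tbus$ from steady-state data. Let $J=\sum_{i\in\mc N_c}1/k_i$ and $\Psi(\nu)=\int_{\nu^\circ}^\nu S(\nu')\,d\nu'$, and define
\[
\tagg(h)=\sup_{\substack{\nu\ne\nu^\circ\\ \norm{\Lambda(\nu)-\lambda^\circ}_K\le h}}\frac{\norm{\Lambda(\nu)-\lambda^\circ}_K^2}{2\Psi(\nu)},\qquad
\tloc(h)=\max_{i\in\mc N_c}\Big(\rho_i+\frac{m_i}{k_i}+\frac{h}{\sqrt{k_i}\,\Delta_i}\Big).
\]

\begin{theorem}[\textbf{Single-bus time from the droop curves}]\label{thm:bus}
Under Assumption~\ref{as:feas}, $G(\lambda)>0$ for all $\lambda\ge0$ other than $\lambda^\circ$. For all $h>0$,
\begin{gather}
\max\Big\{\tagg(h),\ \max_{i\in\mc N_c}\frac{h}{\sqrt{2k_i}\,\Delta_i}\Big\}\le\tbus(h)\le\tagg(h)+\tloc(h),\label{eq:bus}\\
\tagg(h)\le\max\big\{Jm_{\max},\ h\sqrt J/R\big\}.\label{eq:agg}
\end{gather}
If all limiters are projection-free and $m_i\le k_i\rho_i$ for all converters, then also $\tbus(h)\ge\frac15(\tagg(h)+\tloc(h))$.
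\end{theorem}

The proof is in the Appendix. The gains in the case study of~\cite{IG26} satisfy $m_i\le k_i\rho_i$.

Since $\Lambda$ and $S$ are piecewise linear, two regimes can be read off directly. If every limited converter has a positive multiplier, then
\[
\lim_{h\to0}\tagg(h)=\frac{\sum_{i\notin F}1/k_i}{\sum_{i\in F}1/m_i}.
\]
Each limited converter acts as an inertia $1/k_i$, and the free nodes damp the sum of these inertias. Without machines, $\tagg(h)\sim h\sqrt J/(2R)$ as $h\to\infty$, because wound-up integrators can discharge only through the reserve.

\subsection{Tracking by the single-bus model}
The third result compares trajectories. It needs neither Assumption~\ref{as:feas} nor Assumption~\ref{as:trans}. It therefore covers total overload, in which there is no steady state.

\begin{theorem}[\textbf{Tracking for all time}]\label{thm:track}
Let $\mc N_g=\emptyset$ and let $P_L$ be any constant load. Consider a solution $(\theta,\lambda)$ with $\theta(0)\in\Theta$, and the single-bus solution $(\bar P,\bar\lambda)$ with $\bar\lambda(0)=\lambda(0)$. Put $\varrho=\norm{f(\lambda(0))}_K$. Then $\norm{[g(\bar P(t))]_+}_K\le\varrho$ for all $t\ge0$.

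Suppose further that $\bar P(t)$ is transferable for all $t\ge0$, with angles $\bar\theta(t)$, and that
\[
\varepsilon^2\coloneqq\norm{\theta(0)-\bar\theta(0)}_L^2+\tfrac12\tnet^2\varrho^2<h_{\max}^2 .
\]
Then the solution is cohesive and, for all $t\ge0$,
\begin{equation}\label{eq:track}
c\norm{\theta(t)-\bar\theta(t)}_L^2+\norm{\lambda(t)-\bar\lambda(t)}_K^2+\int_0^t\norm{P-\bar P}_M^2\,ds\le\varepsilon^2 .
\end{equation}
\end{theorem}

See the Appendix for the proof. By the first claim, transferability can be checked without solving the single-bus model. It suffices that every $P$ with $\one\tp P=\one\tp P_L$ and $\norm{[g(P)]_+}_K\le\varrho$ is transferable. In the linear model, both extra hypotheses hold automatically.

\section{Stability analysis}\label{sec:stab}

\subsection{Saddle inequalities}
Let $Q_i=P_i$ for converters and $Q_i=P_i^\star-\omega_i/m_i$ for machines. Then \eqref{eq:conv} and \eqref{eq:mach} read
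\[
\omega=-\nabla_P\mc L(Q,\lambda),\qquad P=Q+T\dot Q .
\]

\begin{lemma}[\textbf{Saddle inequalities}]\label{lem:saddle}
Let $Q\in\R^n$ and $\lambda\ge0$. Let $\omega=-\nabla_P\mc L(Q,\lambda)$, and let $\dot\lambda$ be the right-hand side of \eqref{eq:lim} at $(Q,\lambda)$. For all $Q'\in\R^n$ and $\mu\ge0$,
\begin{align}
\omega\tp(Q-Q')+\tfrac12\norm{Q-Q'}_M^2&\le\mc L(Q',\lambda)-\mc L(Q,\lambda),\label{eq:P}\\
\langle\dot\lambda,\lambda-\mu\rangle_K&\le\mc L(Q,\lambda)-\mc L(Q,\mu).\label{eq:D}
\end{align}
\end{lemma}

The lemma, proved in the Appendix, applies to both limiters and does not involve the network.

\subsection{Energy inequalities}
For the rest of this section, let Assumptions~\ref{as:feas} and~\ref{as:trans} hold. Put $p=P-P^\circ$, $q=Q-P^\circ$ and $y=\omega+\nu^\circ\one$. Let $x$ be the unique element of $X$ that differs from $\theta-\theta^\circ$ by a multiple of $\one$. Then
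\[
\one\tp p=0,\qquad p=q+T\dot q,\qquad \dot x-y\in\operatorname{span}(\one),\qquad y_i=-m_iq_i\quad(i\in\mc N_g).
\]
Collect the device states in $\xi=(\lambda-\lambda^\circ,(q_i)_{i\in\mc N_g})$. Give them the norm $\norm{\xi}^2=\norm{\lambda-\lambda^\circ}_K^2+q\tp MTq$ and the corresponding inner product, so that $E=V+\frac12\norm\xi^2$. Finally, define
\[
\Lt(u,\lambda)=\mc L(P^\circ+u,\lambda)-\nu^\circ\one\tp u-C^\circ,\qquad
\Phi(\lambda,\nu)=\max_{u\in\R^n}\big\{(\nu-\nu^\circ)\one\tp u-\Lt(u,\lambda)\big\}.
\]
The function $\Phi$ is jointly convex. By Lagrange duality for the constraint $\one\tp u=0$,
\begin{equation}\label{eq:G}
G(\lambda)=-\min_{\one\tp u=0}\Lt(u,\lambda)=\min_\nu\Phi(\lambda,\nu).
\end{equation}

\begin{lemma}[\textbf{Energy inequalities}]\label{lem:energy}
Let $\one\tp u=0$, $\mu\ge0$ and $\nu\in\R$, and put $\xi'=\big(\mu-\lambda^\circ,((\nu-\nu^\circ)/m_i)_{i\in\mc N_g}\big)$. Along every solution,
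\begin{subequations}
\begin{align}
\dot E&\le-\norm q_M^2,\label{eq:Ea}\\
\dot E-u\tp\dot x+\tfrac14\norm u_M^2&\le\Lt(u,\lambda),\label{eq:Eb}\\
\tfrac{d}{dt}\big(V+\tfrac12\norm{\xi-\xi'}^2\big)&\le\Phi(\mu,\nu),\label{eq:Ec}
\end{align}
and, for almost all $s$ and $t$,
\begin{equation}\label{eq:Ed}
\dot E(s)+\dot E(t)\le\dot x(s)\tp p(t)+\langle\xi(s),\dot\xi(t)\rangle .
\end{equation}
\end{subequations}
\end{lemma}

The proof is in the Appendix. Inequality \eqref{eq:Ed} is the two-time inequality mentioned in the Introduction. It holds whichever limits are active at the times $s$ and $t$.

\subsection{Integral bounds}
We split the integrator states into a slow and a fast part. With $a=1/\tnet$, define
\[
\widehat\varphi(t)=\int_0^tae^{-a(t-s)}\varphi(s)\,ds,\qquad \zeta=\widehat{\lambda-\lambda^\circ}.
\]

\begin{proposition}[\textbf{Line, slow and fast energy}]\label{prop:int}
Every cohesive solution with $E_0=E(0)\le h^2/2$ satisfies
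\begin{subequations}
\begin{align}
\int_0^\infty p\tp x\,dt&\le\tnet E_0,\label{eq:Ia}\\
\int_0^\infty\tfrac12\norm\zeta_K^2\,dt&\le4\tbus(h)E_0,\label{eq:Ib}\\
\int_0^\infty\tfrac12\norm{\xi-\widehat\xi}^2\,dt&\le\tfrac52\tnet E_0 .\label{eq:Ic}
\end{align}
\end{subequations}
\end{proposition}

The Appendix gives the proof. Only the slow part depends on the limits, and only through the single-bus model. This is why the two time constants add.

\section{Sensitivity analysis of the convergence time}\label{sec:sens}
The corollaries in this section are proved in the Appendix.

\subsection{Choice of the control gains}
\begin{corollary}[\textbf{Tuning rule}]\label{cor:tune}
Let Assumptions~\ref{as:feas} and~\ref{as:trans} hold and let $0<h<h_{\max}$. If
\[
\max_i\rho_i\le\tnet,\qquad Jm_{\max}\le\tnet,\qquad h\sqrt J\le\tnet\min\{R,\min_i\Delta_i\},
\]
then $\mc T(h)\le20\,\tnet$. No choice of limiter gains gives $\mc T(h)<\tfree/9$.
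\end{corollary}

The rule does not require knowing which converters will be limited. The scaling $(k_i,\rho_i)\mapsto(sk_i,\rho_i/\sqrt s)$ proposed in~\cite{IG26} meets it for large $s$, but cannot pass the floor set by $\tfree$.

\subsection{Impact of network topology}
In the linear model, adding any line or increasing any weight leaves $\tbus$ unchanged and does not increase $\tnet$. The upper bound in \eqref{eq:main} thus never gets worse, with no condition on degrees, weights or gains. That bound is also of the right order on every graph, in the following sense.

\begin{corollary}[\textbf{Location of the limited converters}]\label{cor:place}
Consider the linear model under Assumption~\ref{as:feas}, with no machines and equal droop gains. Over the $n!$ assignments of the converters to the nodes,
\[
\frac{|F|-1}{9(n-1)}\big(\tnet+\tbus(h)\big)\le\operatorname{mean}\mc T(h)\le\max\mc T(h)\le4\big(\tnet+\tbus(h)\big).
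\]
\end{corollary}

When a fixed fraction of the converters is free, the worst placement is therefore within a constant factor of the average placement.

\subsection{Large disturbances}
\begin{corollary}[\textbf{Windup}]\label{cor:windup}
Let Assumption~\ref{as:feas} hold.
\begin{enumerate}
\item[(i)] The linear model is semi-globally exponentially stable for any mixture of the two limiters. Its convergence time $\mc T(h)$ is of exact order $h$ as $h\to\infty$, so it is never globally exponentially stable.
\item[(ii)] Consider the sinusoidal model without machines, fix $b>0$, and multiply all line weights by $\alpha$. For all sufficiently large $\alpha$, every solution with
\[
\theta(0)\in\Theta,\qquad|P(0)|\le b,\qquad\inf_{\nu\in\R}\norm{\lambda(0)-\Lambda(\nu)}_K\le b
\]
is cohesive and converges as in Theorem~\ref{thm:main}(i).
\end{enumerate}
\end{corollary}

The set in (ii) is unbounded, so it lies in no sublevel set of $E$. One sufficiently strong network recovers from a common windup of any depth.

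\section{Analytical case study}\label{sec:case}
Consider the linear model with unit weights, no machines and projection-free limiters. Let $n$ be even. Let $m$, $k$, $\rho$ and $\Delta$ be common to all converters, and keep them and $h$ fixed as $n$ grows. Suppose that, in steady state, half of the converters are at their upper limit and the others are at least a fixed distance $d>0$ from both limits.

With $\Omega=|\nu-\nu^\circ|$, we have $\Psi(\nu)\ge\frac n4\min\{\Omega^2/m,\,d\,\Omega\}$ and $\norm{\Lambda(\nu)-\lambda^\circ}_K^2\le n\Omega^2/k$. Hence $\tagg(h)\le\max\{2m/k,\,2h/(d\sqrt{nk})\}$, and \eqref{eq:bus} shows that $\tbus(h)$ is of order one.

On an expander family of bounded degree, $\tnet$ is also of order one. On a ring it is of order $n^2$, and so is $\tfree$ for every placement. To see this, note that the mean of $n/2$ distinct $n$th roots of unity has modulus at most $2/\pi+o(1)$. One of the vectors $(\cos(2\pi i/n))_i$ and $(\sin(2\pi i/n))_i$ therefore has variance of order one on $F$. Both have $\norm x_L^2$ of order $1/n$, so the claim follows from \eqref{eq:freealt} in the Appendix.

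For comparison, the conditions on the rate $\beta$ in~\cite{IG26} imply
\[
\frac1\beta\ge\frac{4\rho^2\big(2k\,d_{\max}\sum_ew_e\big)^2}{\kappa\,m\lambda_2(L)} .
\]
Here $d_{\max}$ is the maximum degree, and $\kappa/k$ is the smallest eigenvalue of the block of $L$ indexed by the limited converters. Table~\ref{tab} lists the resulting orders. On the ring, moving the limited converters changes $\kappa$ by a factor of order $n^2$, but changes the true convergence time by at most a constant factor.

\begin{table}[h]
\centering
\caption{Order of the convergence time with half of the converters limited}\label{tab}
\begin{tabular}{llcc}
\toprule
Network & Limited converters & $\mc T(h)$, exact order & $1/\beta$ in~\cite{IG26}, at least\\
\midrule
Bounded-degree expander & anywhere & $1$ & $n^2$\\
Ring & alternating & $n^2$ & $n^4$\\
Ring & contiguous & $n^2$ & $n^6$\\
\bottomrule
\end{tabular}
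\end{table}

\section{Conclusion and outlook}\label{sec:concl}
In lossless networks with constant feasible loads, cohesive solutions of power-limiting droop control converge on a time scale bounded by the sum of a network term and a single-bus term. Limiter gains can therefore be designed on the single-bus model, and the grid enters through one number. Without machines, and under the hypotheses of Theorem~\ref{thm:track}, the same model predicts the whole response.

The two sides of \eqref{eq:main} are not always comparable. They separate when $\tnet$ is much larger than $\tfree+\tbus$. This can happen when the slowest droop mode is concentrated on limited converters, or when the machine contributions dominate $\tnet$. We do not determine the exact order in those cases. Line losses, voltage and line dynamics, and filtered power measurements in the limiters are outside the model.

\section{Appendix}

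\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Both functions $\mc H_i$ are continuously differentiable, convex in $g$ and concave in $\lambda$, and they satisfy $\partial_g\mc H_i=\sigma$. Hence $\mc L(\cdot,\lambda)-\frac12\norm\cdot_M^2$ is convex, which gives \eqref{eq:P}.

For \eqref{eq:free}, $\dot\lambda=\partial_\lambda\mc H_i$. For \eqref{eq:based}, $\dot\lambda-\partial_\lambda\mc H_i$ is nonnegative and vanishes unless $\lambda=0$. In both cases $\langle\dot\lambda,\lambda-\mu\rangle_K\le\nabla_\lambda\mc L\tp(\lambda-\mu)$, and concavity gives \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bus}]
\emph{Step 1: decomposition of $\Phi$.} The steady-state curves satisfy
\[
m_i(\pi_i-P_i^\star)+k_i(\Lambda_{u,i}-\Lambda_{\ell,i})=\nu,\qquad\Lambda_{j,i}\,g_{j,i}(\pi_i)=0,
\]
where the $\Lambda$ terms are absent for machines. The function $\frac12\norm{\pi(\nu)-P^\star}_M^2-\nu S(\nu)-C^\circ$ vanishes at $\nu^\circ$ and has derivative $-S$, so it equals $-\Psi$. Expanding around $\pi(\nu)$ therefore gives, for all $P$, $\lambda$ and $\nu$,
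\begin{equation}\label{eq:expand}
\mc L(P,\lambda)-\nu\one\tp(P-P_L)-C^\circ=-\Psi(\nu)+\tfrac12\norm{P-\pi(\nu)}_M^2+\sum_{i,j}k_i\big(\mc H_i(g_{j,i},\lambda_{j,i})-\Lambda_{j,i}(\nu)g_{j,i}\big).
\end{equation}
Minimizing node by node yields $\Phi(\lambda,\nu)=\Psi(\nu)+\sum_{i\in\mc N_c}\phi_i$. Omitting the index $i$,
\[
\phi=-\min_{\delta\in\R}\Big\{\frac m2\delta^2+k\sum_j\big(\mc H(g_j,\lambda_j)-\Lambda_jg_j\big)\Big\},\qquad g_j=g_j(\pi+\delta).
\]

\emph{Step 2: one converter.} For $\mu\in\R^2_{\ge0}$, put $z=\mu-\Lambda$ and $\psi(\mu)=-\sum_j\mu_jg_j(\pi)\ge0$. Then
\begin{equation}\label{eq:lin}
\textstyle\sum_jz_j\,g_j(\pi+\delta)=(z_u-z_\ell)\delta-\psi(\mu).
\end{equation}
One entry of $\Lambda$ is zero, so one entry of $z$ is nonnegative. If $z_uz_\ell>0$, both are therefore positive, and $\psi(\mu)\ge\Delta\min\{z_u,z_\ell\}$. Thus $z_uz_\ell\le|z|\psi(\mu)/\Delta$ in all cases. Since $\frac12|z|^2=\frac12(z_u-z_\ell)^2+z_uz_\ell$, we obtain
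\begin{equation}\label{eq:node}
\frac{r^2}2\le\Big(\vartheta+\frac r\Delta\Big)\Big(\frac{(z_u-z_\ell)^2}{2\vartheta}+\psi(\mu)\Big)
\end{equation}
for $r=|z|$ and every $\vartheta>0$. The same holds for $0\le r\le|z|$, because $r^2/(\vartheta+r/\Delta)$ is increasing in $r$.

Let $e=\lambda-\Lambda$. We claim that
\begin{equation}\label{eq:claim}
\tfrac k2|e|^2\le\big(\rho+m/k+|e|/\Delta\big)\phi .
\end{equation}
For \eqref{eq:based}, use \eqref{eq:lin} and $\sum_j[g_j]_+^2\le\delta^2$ to get
\[
\phi\ge k\Big(\frac{(e_u-e_\ell)^2}{2(\rho+m/k)}+\psi(\lambda)\Big).
\]
Then \eqref{eq:node} with $\mu=\lambda$ and $\vartheta=\rho+m/k$ gives \eqref{eq:claim}.

For \eqref{eq:free}, let $\sigma$ be the limiter output at the minimizing $\delta$, and let $z=\sigma-\Lambda$. Stationarity gives $m\delta=-k(z_u-z_\ell)$. By \eqref{eq:lin}, $\phi=k(A_1+A_2)$ with
\[
A_1=\frac{(z_u-z_\ell)^2}{2m/k}+\psi(\sigma),\qquad A_2=\frac{|e-z|^2}{2\rho}.
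\]
Take $r=\min\{|z|,|e|\}$. Then \eqref{eq:node} gives $r^2\le2(m/k+|e|/\Delta)A_1$. Moreover $|e|\le r+|e-z|$ and $|e-z|^2=2\rho A_2$. The Cauchy--Schwarz inequality gives \eqref{eq:claim}.

\emph{Step 3: upper bounds.} Write $\Omega=|\nu-\nu^\circ|$. We have $\norm{\Lambda(\nu)-\lambda^\circ}_K\le\sqrt J\,\Omega$, and \eqref{eq:S} gives $2\Psi(\nu)\ge\min\{\Omega^2/m_{\max},R\Omega\}$. This proves \eqref{eq:agg}.

Now let $r=\norm{\lambda-\lambda^\circ}_K\le h$, and let $\nu$ attain the minimum in \eqref{eq:G}. Put
\[
r_1=\min\{r,\norm{\lambda-\Lambda(\nu)}_K\},\qquad r_2=\min\{r,\norm{\Lambda(\nu)-\lambda^\circ}_K\},
\]
so that $r\le r_1+r_2$. Sum \eqref{eq:claim} over the converters, using $|e_i|\le\norm{\lambda-\Lambda(\nu)}_K/\sqrt{k_i}$. Since $s\mapsto s^2/\tloc(s)$ is increasing, this gives $r_1^2\le2\tloc(h)\sum_i\phi_i$.

Some $\nu'$ between $\nu^\circ$ and $\nu$ has $\norm{\Lambda(\nu')-\lambda^\circ}_K=r_2$, and $\Psi(\nu')\le\Psi(\nu)$. Hence $r_2^2\le2\tagg(h)\Psi(\nu)$. By the Cauchy--Schwarz inequality,
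\[
r^2\le2\big(\tloc(h)+\tagg(h)\big)G(\lambda).
\]
This proves positivity of $G$ and the upper bound in \eqref{eq:bus}.

\emph{Step 4: lower bounds.} Both limiters satisfy $\mc H_i(g,\lambda)\ge\lambda g$ for $\lambda\ge0$. With \eqref{eq:lin}, this gives
\[
\phi\le k\psi(\lambda)+k^2(e_u-e_\ell)^2/(2m).
\]
In particular, $\phi\le0$ when $e=0$. Thus $G(\Lambda(\nu))\le\Psi(\nu)$, and $\tbus\ge\tagg$.

Next take $\nu=\nu^\circ$, and obtain $\lambda$ from $\lambda^\circ$ by raising both states of converter $i$ by $\epsilon=h/\sqrt{2k_i}$. Then $\norm{\lambda-\lambda^\circ}_K=h$ and $G(\lambda)\le k_i\epsilon\Delta_i$. Hence $\tbus(h)\ge h/(\sqrt{2k_i}\Delta_i)$.

If that converter is projection-free, choosing $\sigma=\Lambda_j$ in the definition of $\mc H_i$ gives $\phi\le k|e|^2/(2\rho)$. The same $\lambda$ then shows $\tbus(h)\ge\rho_i$. Under the final hypothesis of the theorem, it follows that $\tagg+\tloc\le(3+\sqrt2)\tbus\le5\tbus$.
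\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For $\lambda\ge0$ we have $\mc H_i\ge\lambda g$, and $\mc H_i\le0$ if $g\le0$. Hence \eqref{eq:expand} at $\nu=\nu^\circ$ gives, for all $u\in\R^n$ and $\lambda\ge0$,
\begin{equation}\label{eq:sp}
\Lt(u,\lambda^\circ)\ge\tfrac12\norm u_M^2,\qquad\Lt(0,\lambda)\le0 .
\end{equation}
In the shifted variables, Lemma~\ref{lem:saddle} states that for all $u\in\R^n$ and $\mu\ge0$,
\begin{align}
y\tp(q-u)+\tfrac12\norm{q-u}_M^2&\le\Lt(u,\lambda)-\Lt(q,\lambda),\label{eq:Ps}\\
\langle\dot\lambda,\lambda-\mu\rangle_K&\le\Lt(q,\lambda)-\Lt(q,\mu).\label{eq:Ds}
\end{align}
Moreover, for any two times $s$ and $t$,
\begin{equation}\label{eq:yq}
y(s)\tp q(t)=y(s)\tp\big(p(t)-T\dot q(t)\big)=\dot x(s)\tp p(t)+q(s)\tp MT\dot q(t).
\end{equation}
Taking $s=t$ and using $\dot V=\dot x\tp p$ gives
\[
\dot E=y\tp q+\langle\dot\lambda,\lambda-\lambda^\circ\rangle_K .
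\]

Add \eqref{eq:Ps} and \eqref{eq:Ds} with $\mu=\lambda^\circ$, and use \eqref{eq:sp}:
\[
\dot E-y\tp u+\tfrac12\norm{q-u}_M^2+\tfrac12\norm q_M^2\le\Lt(u,\lambda).
\]
For $u=0$ this gives \eqref{eq:Ea}. For $\one\tp u=0$ it gives \eqref{eq:Eb}, since $y\tp u=u\tp\dot x$ and the two squares sum to at least $\frac14\norm u_M^2$.

Since $\one\tp T\dot q=-\one\tp q$, the left side of \eqref{eq:Ec} equals
\[
\dot E-\langle\xi',\dot\xi\rangle=y\tp q+\langle\dot\lambda,\lambda-\mu\rangle_K+(\nu-\nu^\circ)\one\tp q .
\]
By \eqref{eq:sp}--\eqref{eq:Ds} with $u=0$, this is at most $(\nu-\nu^\circ)\one\tp q-\Lt(q,\mu)\le\Phi(\mu,\nu)$.

For \eqref{eq:Ed}, write times as subscripts. Dropping nonnegative squares, \eqref{eq:sp}--\eqref{eq:Ds} give
\begin{align*}
y_s\tp(q_s-q_t)&\le\Lt(q_t,\lambda_s)-\Lt(q_s,\lambda_s), &
\langle\dot\lambda_s,\lambda_s-\lambda^\circ\rangle_K&\le\Lt(q_s,\lambda_s),\\
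\langle\dot\lambda_t,\lambda_t-\lambda_s\rangle_K&\le\Lt(q_t,\lambda_t)-\Lt(q_t,\lambda_s), &
y_t\tp q_t&\le-\Lt(q_t,\lambda_t).
\end{align*}
The four right-hand sides sum to zero. Hence
\[
\dot E(s)+\dot E(t)\le y_s\tp q_t+\langle\dot\lambda_t,\lambda_s-\lambda^\circ\rangle_K,
\]
and \eqref{eq:yq} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Let $\tau=\tau_0/c\le\tnet$. We have $p=\bar Lx$, where $\bar L$ is the average of $\nabla^2U$ on the segment from $\theta^\circ$ to $\theta$. By \eqref{eq:hess}, for all $v\in\R^n$,
\begin{equation}\label{eq:net}
\tau^{-1}\norm x_{M^{-1}}^2\le c\norm x_L^2\le\min\{p\tp x,2V\},\qquad V\le p\tp x,\qquad(v\tp p)^2\le\norm v_L^2\,p\tp x .
\end{equation}
In particular $E\ge0$. By \eqref{eq:Ea} and Fubini's theorem, each of the nonnegative functions $\norm q_M^2$, $-\dot E$ and $-\widehat{\dot E}$ has integral at most $E_0$.

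\emph{Step 1: line energy.} We have
\[
p\tp x=q\tp x+\tfrac d{dt}(x\tp Tq)-\dot x\tp Tq .
\]
If there are machines, the definition of $X$ shows that the machine entries of $\dot x$ are those of $-Mq$ minus their mean with weights $1/m_i$. Their $M^{-1}$-norm is therefore at most $\norm q_M$. With or without machines,
\[
|\dot x\tp Tq|\le T_g\norm q_M^2,\qquad|x\tp Tq|\le\sqrt{2\tau V}\sqrt{T_g\,q\tp MTq}\le\sqrt{\tau T_g}\,E .
\]
Thus $I(t)=\int_0^tp\tp x\,ds$ satisfies
\[
I(t)\le\sqrt{\tau E_0I(t)}+\big(T_g+\sqrt{\tau T_g}\big)E_0+|x(t)\tp Tq(t)| .
\]
The last term is bounded, so $I(\infty)<\infty$. Then $x$ and $q$ are square integrable, and the last term tends to zero along a sequence of times. Solving the limiting quadratic inequality gives $I(\infty)\le(\sqrt\tau+\sqrt{T_g})^2E_0$, which is \eqref{eq:Ia}.

\emph{Step 2: filtered angle velocity.} If $\dot\chi=a(\varphi-\chi)$, then in any quadratic seminorm
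\begin{equation}\label{eq:filter}
\norm\varphi^2=\norm\chi^2+\norm{\varphi-\chi}^2+a^{-1}\tfrac d{dt}\norm\chi^2 .
\end{equation}
Take $\varphi=x$ and $\chi(0)=x(0)$. Integration by parts shows that $v\coloneqq\widehat{\dot x}=a(x-\chi)$, which lies in $X$. Integrating \eqref{eq:filter} and using \eqref{eq:net} and \eqref{eq:Ia},
\begin{equation}\label{eq:v}
\int_0^\infty\norm v_L^2\,dt\le a^2\int_0^\infty\norm x_L^2\,dt+a\norm{x(0)}_L^2\le\frac{3aE_0}c .
\end{equation}
Multiplying by $\tau_0$ gives $\int_0^\infty\norm v_{M^{-1}}^2dt\le3a\tau E_0\le3E_0$.

\emph{Step 3: slow part.} The point $\lambda^\circ+\zeta(t)$ is an average of the points $\lambda(s)$, with density $ae^{-a(t-s)}$, and of $\lambda^\circ$, with weight $e^{-at}$. It is therefore nonnegative, and $\norm{\zeta(t)}_K\le h$. For $\one\tp u=0$, Jensen's inequality, \eqref{eq:Eb} and \eqref{eq:sp} give
\[
\Lt(u,\lambda^\circ+\zeta)\ge\widehat{\dot E}-u\tp v+\tfrac14\norm u_M^2\ge\widehat{\dot E}-\norm v_{M^{-1}}^2 .
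\]
By \eqref{eq:G} and Step 2, $\int_0^\infty G(\lambda^\circ+\zeta)\,dt\le4E_0$. The definition of $\tbus$ now gives \eqref{eq:Ib}.

\emph{Step 4: fast part.} Multiply \eqref{eq:Ed} by $ae^{-a(t-s)}$ and integrate over $s\in[0,t]$. Since $\dot E\le(1-e^{-at})\dot E$,
\[
\widehat{\dot E}+\dot E\le v\tp p+\langle\widehat\xi,\dot\xi\rangle
=v\tp p+\frac d{dt}\Big(\langle\xi,\widehat\xi\rangle-\tfrac12\norm{\widehat\xi}^2\Big)-a\norm{\xi-\widehat\xi}^2 .
\]
The expression in parentheses vanishes at time zero and is at most $\frac12\norm\xi^2\le E$. Integrating, and using \eqref{eq:net}, \eqref{eq:v} and \eqref{eq:Ia},
\[
a\int_0^t\norm{\xi-\widehat\xi}^2ds\le E_0+\big(E_0-E(t)\big)+E(t)+\int_0^tv\tp p\,ds\le\big(2+\sqrt{3/c}\big)E_0 .
\]
Since $c\ge1/3$, this proves \eqref{eq:Ic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Theorem~\ref{thm:bus} shows that $\overline{\mc T}$ is finite. Integrate \eqref{eq:filter} with $\varphi=\lambda-\lambda^\circ$ and $\chi=\zeta$. By \eqref{eq:Ib}, $\zeta$ tends to zero along a sequence of times, so the boundary term drops out. With \eqref{eq:Ib} and \eqref{eq:Ic},
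\[
\int_0^\infty\tfrac12\norm{\lambda-\lambda^\circ}_K^2\,dt\le\big(4\tbus(h)+\tfrac52\tnet\big)E_0 .
\]
Moreover $\int_0^\infty V\,dt\le\tnet E_0$ and $\int_0^\infty\frac12q\tp MTq\,dt\le\frac12T_gE_0\le\frac12\tnet E_0$. The three bounds sum to $\overline{\mc T}E_0$.

Exponential decay follows by a standard argument~\cite{Kom}. Restarting at time $t$ shows that $Z(t)=\int_t^\infty E\,ds$ satisfies $Z\le-\overline{\mc T}\dot Z$. Since $E$ is nonincreasing,
\[
\overline{\mc T}E(t+\overline{\mc T})\le Z(t)\le\overline{\mc T}E_0e^{-t/\overline{\mc T}} .
\]
Together with $E\le E_0$ on $[0,\overline{\mc T}]$, this proves (i).

On the boundary of $\Theta$ we have $2E\ge c\norm x_L^2\ge h_{\max}^2$. By \eqref{eq:Ea}, the solutions in (ii) never reach this boundary. They are therefore cohesive, and the upper bound in \eqref{eq:main} follows.

\emph{Lower bound by $\tbus/6$.} Let $\mu\ge0$ with $0<r=\norm{\mu-\lambda^\circ}_K\le h$, and choose $\nu$ with $\Phi(\mu,\nu)=G(\mu)$. The corresponding $\xi'$ in Lemma~\ref{lem:energy} has norm at least $r$. Move $(\mu,\nu)$ along the segment towards $(\lambda^\circ,\nu^\circ)$ until $\norm{\xi'}=r$. Since $\Phi$ is convex and $\Phi(\lambda^\circ,\nu^\circ)=0$ by \eqref{eq:sp}, the value of $\Phi$ at the new point is at most $G(\mu)$.

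Start the system at $\theta=\theta^\circ$ and $\xi=\xi'$. Then $E_0=r^2/2$ and the solution is cohesive, so $V\ge0$. By \eqref{eq:Ec}, $\norm{\xi(t)-\xi'}^2\le2tG(\mu)$. With $t_*=r^2/(2G(\mu))$,
\begin{equation}\label{eq:sixth}
\frac1{E_0}\int_0^\infty E\,dt\ge\int_0^{t_*}\big(1-\sqrt{t/t_*}\big)^2dt=\frac{t_*}6 .
\end{equation}
Taking the supremum over $\mu$ gives $\mc T(h)\ge\tbus(h)/6$.

\emph{Lower bound by $\tfree/3$.} Assume $|F|\ge2$. Let $u$ attain the maximum defining $\tfree$, scaled so that $|u|=\epsilon$ is small. Then $P^\circ+u$ respects all limits and agrees with $P^\circ$ outside $F$. Hence \eqref{eq:expand} gives $\Lt(u,\lambda)\le\frac12\norm u_M^2$ for all $\lambda\ge0$.

By the inverse function theorem, we can start near $\theta^\circ$ with $p(0)=u$ and $\xi(0)=0$. Integrating \eqref{eq:Eb},
\[
V(t)-V(0)-u\tp\big(x(t)-x(0)\big)\le\tfrac t4\norm u_M^2 .
\]
The left side is the Bregman divergence of $U$ between $\theta(t)$ and $\theta(0)$. By \eqref{eq:Ea}, $x(t)=O(\epsilon)$ uniformly in time. On a ball of that radius, $\nabla^2U$ is within a factor $1+O(\epsilon)$ of $L^\circ=\nabla^2U(\theta^\circ)$. Up to such factors,
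\[
\norm{x(t)-x(0)}_{L^\circ}^2\le\tfrac t2\norm u_M^2,\qquad 2E(t)\ge\norm{x(t)}_{L^\circ}^2,\qquad2E_0=\norm{x(0)}_{L^\circ}^2=u\tp(L^\circ)^\dagger u .
\]
As $\epsilon\to0$, we obtain \eqref{eq:sixth} with $t_*=2u\tp(L^\circ)^\dagger u/\norm u_M^2$. By \eqref{eq:hess}, $(L^\circ)^\dagger\succeq L^\dagger$, so $t_*\ge2\tfree$ and $\mc T(h)\ge\tfree/3$.

The two lower bounds together give $\tfree+\tbus(h)\le9\,\mc T(h)$.
\end{proof}

\begin{remark}[\textbf{Convergence time of the single-bus model}]\label{rem:bus}
Along $\dot\lambda=f(\lambda)$, \eqref{eq:D} gives $\frac d{dt}\frac12\norm{\lambda-\mu}_K^2\le G(\mu)-G(\lambda)$. The choice $\mu=\lambda^\circ$ shows that the convergence time of this model, defined with $E=\frac12\norm{\lambda-\lambda^\circ}_K^2$, is at most $\tbus(h)$. The choice $\mu=\lambda(0)$ and \eqref{eq:sixth} show that it is at least $\tbus(h)/6$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
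Here $Q=P$. Apply \eqref{eq:P} and \eqref{eq:D} at two points $(P,\lambda)$ and $(P',\lambda')$, each with the other as comparison point, and add:
\begin{equation}\label{eq:mono}
(\omega-\omega')\tp(P-P')+\langle\dot\lambda-\dot\lambda',\lambda-\lambda'\rangle_K\le-\norm{P-P'}_M^2 .
\end{equation}
For two states of the single-bus model, the first term vanishes.

Comparing $\bar\lambda(t)$ with the fixed point $\bar\lambda(0)$ of the state space gives $\frac d{dt}\frac12\norm{\bar\lambda-\bar\lambda(0)}_K^2\le\varrho\norm{\bar\lambda-\bar\lambda(0)}_K$. Hence $\norm{\bar\lambda(\epsilon)-\bar\lambda(0)}_K\le\epsilon\varrho$ for all $\epsilon>0$. Comparing the solution with its shift by $\epsilon$ then gives
\[
\tfrac12\norm{\bar\lambda(t+\epsilon)-\bar\lambda(t)}_K^2+\int_0^t\norm{\bar P(s+\epsilon)-\bar P(s)}_M^2\,ds\le\tfrac12\epsilon^2\varrho^2 .
\]
Thus $\bar\lambda$ and $\bar P$ are Lipschitz in time. Dividing by $\epsilon^2$ and using Fatou's lemma,
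\begin{equation}\label{eq:speed}
\norm{\dot{\bar\lambda}}_K\le\varrho,\qquad\int_0^\infty\norm{\dot{\bar P}}_M^2\,dt\le\tfrac12\varrho^2 .
\end{equation}
Both limiters have $\dot\lambda=g$ whenever $g>0$. The first claim follows for almost all $t$, and for all $t$ by continuity.

Shift $\bar\theta$ by multiples of $\one$ so that $z=\theta-\bar\theta\in X$. By \eqref{eq:hess}, $\bar\theta$ is locally Lipschitz in time. While $\theta\in\Theta$,
\begin{equation}\label{eq:z}
\tnet^{-1}\norm z_{M^{-1}}^2\le c\norm z_L^2\le(P-\bar P)\tp z,\qquad\text{so}\qquad\norm z_{M^{-1}}\le\tnet\norm{P-\bar P}_M .
\end{equation}
Define the relative energy
\[
\mc E=U(\theta)-U(\bar\theta)-\nabla U(\bar\theta)\tp z+\tfrac12\norm{\lambda-\bar\lambda}_K^2 .
\]
Its derivative is
\[
\dot{\mc E}=(P-\bar P)\tp\omega-\dot{\bar P}\tp z+\langle\dot\lambda-\dot{\bar\lambda},\lambda-\bar\lambda\rangle_K .
\]
Since $\one\tp(P-\bar P)=0$, we may subtract the single-bus frequency from $\omega$. Then \eqref{eq:mono} and \eqref{eq:z} give
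\[
2\dot{\mc E}\le-2\norm{P-\bar P}_M^2+2\tnet\norm{\dot{\bar P}}_M\norm{P-\bar P}_M\le-\norm{P-\bar P}_M^2+\tnet^2\norm{\dot{\bar P}}_M^2 .
\]
Integrating, and using \eqref{eq:hess} and \eqref{eq:speed}, proves \eqref{eq:track} for as long as $\theta$ remains in $\Theta$. On the boundary of $\Theta$ we would have $c\norm z_L^2\ge h_{\max}^2>\varepsilon^2$. Hence the boundary is never reached.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
By \eqref{eq:agg}, $\tagg\le\tnet$. Since $1/k_i\le J$, also $\tloc\le3\tnet$. Both claims now follow from \eqref{eq:bus} and \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:place}]
The quantities $\tnet$, $\tbus$ and $|F|$ do not depend on the assignment. Maximize $(u\tp x)^2/(\norm u_M^2\norm x_L^2)$ over nonconstant $x$ and over the vectors $u$ in the definition of $\tfree$. Doing so in the two possible orders gives
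\begin{equation}\label{eq:freealt}
\tfree=\max_{x\notin\operatorname{span}(\one)}\ \frac{\min_{b\in\R}\sum_{i\in F}(x_i-b)^2/m_i}{\norm x_L^2}.
\end{equation}
Let $x$ be an eigenvector of $L$ for $\lambda_2(L)$. For a uniformly random set $F$ of the given size, the mean of $\min_b\sum_{i\in F}(x_i-b)^2$ is $\frac{|F|-1}{n-1}|x|^2$. The mean of $\tfree$ is therefore at least $\frac{|F|-1}{n-1}\tnet$, and \eqref{eq:main} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:windup}]
(i) In the linear model every solution is cohesive, so Theorem~\ref{thm:main} applies for all $h$. By \eqref{eq:bus} and \eqref{eq:agg}, $\tbus(h)$ is of exact order $h$, and hence so is $\mc T(h)$. Global exponential stability would make $\mc T(h)$ bounded.

(ii) At $\lambda=\Lambda(\nu)$, each $\omega_i$ is strictly decreasing in $P_i$ and equals $-\nu$ at $\pi_i(\nu)$. The entries of $\bar P(\Lambda(\nu))-\pi(\nu)$ therefore have a common sign, and they sum to $-S(\nu)$. Since $\pi$ and $S$ are bounded, $\bar P(\Lambda(\nu))$ is bounded uniformly in $\nu$.

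By Lipschitz continuity, $\bar P(0)$ is bounded uniformly over the stated initial conditions. So is $\varrho$, because both limiters satisfy $|\dot\lambda|\le|g|$. By the first claim of Theorem~\ref{thm:track}, all $\bar P(t)$ lie in one bounded set, which does not depend on $\alpha$.

Apply the inverse function theorem to $\nabla U$ at $\theta=0$, modulo $\one$. For large $\alpha$, it shows that $P^\circ$ and all these $\bar P(t)$ are transferable. By \eqref{eq:z},
\[
\varepsilon^2\le c^{-1}\tnet\norm{P(0)-\bar P(0)}_M^2+\tfrac12\tnet^2\varrho^2 .
\]
The right side tends to zero uniformly as $\alpha\to\infty$, because $\tnet$ is proportional to $1/\alpha$, whereas $h_{\max}$ grows. Theorem~\ref{thm:track} shows that the solution is cohesive, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDA} M.~C. Chandorkar, D.~M. Divan, and R.~Adapa, ``Control of parallel connected inverters in standalone AC supply systems,'' \emph{IEEE Trans. Ind. Appl.}, vol.~29, no.~1, 1993.

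\bibitem{SDB} J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo, ``Synchronization and power sharing for droop-controlled inverters in islanded microgrids,'' \emph{Automatica}, vol.~49, no.~9, 2013.

\bibitem{DLK} W.~Du, R.~H. Lasseter, and A.~S. Khalsa, ``Survivability of autonomous microgrid during overload events,'' \emph{IEEE Trans. Smart Grid}, vol.~10, no.~4, 2019.

\bibitem{IG25} A.~Iraniparast and D.~Gro\ss, ``Networked dynamics with application to frequency stability of grid-forming power-limiting droop control,'' 2025.

\bibitem{IG26} A.~Iraniparast and D.~Gro\ss, ``Stability and convergence of multi-converter systems using projection-free power-limiting droop control,'' arXiv:2602.16036, 2026.

\bibitem{QL} G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, 2019.

\bibitem{TQL} Y.~Tang, G.~Qu, and N.~Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Syst. Control Lett.}, vol.~144, 2020.

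\bibitem{YLM} P.~You, Y.~Liu, and E.~Mallada, ``A function-centric analysis of saddle flow dynamics: Stability and algorithm design,'' arXiv:2409.05290.

\bibitem{OPJ} I.~K. Ozaslan, P.~Patrinos, and M.~R. Jovanovi\'c, ``Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems,'' arXiv:2408.15969.

\bibitem{AM} P.~M. Anderson and M.~Mirheydar, ``A low-order system frequency response model,'' \emph{IEEE Trans. Power Syst.}, vol.~5, no.~3, 1990.

\bibitem{PM} F.~Paganini and E.~Mallada, ``Global analysis of synchronization performance for power systems: Bridging the theory-practice gap,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~7, 2020.

\bibitem{MPM} H.~Min, R.~Pates, and E.~Mallada, ``A frequency domain analysis of slow coherency in networked systems,'' \emph{Automatica}, 2025.

\bibitem{LS} J.~G. Lee and H.~Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020.

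\bibitem{DM} C.~De~Persis and N.~Monshizadeh, ``Bregman storage functions for microgrid control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, 2018.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, ``Subgradient methods for saddle-point problems,'' \emph{J. Optim. Theory Appl.}, vol.~142, 2009.

\bibitem{Daf} C.~M. Dafermos, ``The second law of thermodynamics and stability,'' \emph{Arch. Ration. Mech. Anal.}, vol.~70, 1979.

\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, 1968.

\bibitem{NZ} A.~Nagurney and D.~Zhang, \emph{Projected Dynamical Systems and Variational Inequalities with Applications}. Kluwer, 1996.

\bibitem{Kom} V.~Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}. Masson--Wiley, 1994.

\end{thebibliography}

\end{document}
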